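# Egalitarian Gradient Descent Finds Hidden Features at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian gradient descent (EGD) replaces every singular value of a gradient matrix by one. It was proposed as a way to shorten grokking plateaus by evening out the speed of training. We prove that it also reduces, by a polynomial factor, the amount of data needed to find hidden features.

Consider $k$-sparse parity in dimension $n$, or a Gaussian multi-index classification problem of order $k$, with $k\ge4$ even. Run one pass of minibatch EGD on a wide two-layer network whose activation has no nonconstant Hermite component below degree $k$. After $n^{k/2+\varepsilon}$ samples, the leading singular vectors of the weight update span the hidden subspace. For the Gaussian problems, this exponent matches the known low-degree lower bound.

Exact equalization is essential. If the singular values are instead raised to any nonzero power, as in SGD or natural gradient descent, the threshold exponent is exactly $(2k-1)/3$. Finally, while the EGD-trained network can still be at chance on test data, one rank-truncated EGD step on its update and a fit of the readout bring it arbitrarily close to the Bayes error.

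## 1 Introduction

A network that groks fits its training data long before it generalizes (Power et al., 2022). Saheb Pasand and Dohmatob (2026) attribute the delay to ill-conditioned gradients. Their remedy, EGD, keeps the singular vectors of each gradient and equalizes its singular values. Their experiments show large gains on sparse parity and modular arithmetic, but their analysis concerns a linear model in two dimensions. They leave multilayer networks open, and suggest that spiked random matrices may provide a route.

We follow that route for problems with a hidden low-dimensional structure. An EGD update $O$ satisfies $O^\top O=I$ exactly, so a minibatch cannot leave its own sampling noise in the spectrum of the accumulated update. That spectrum records only the agreement between different minibatches. Statistical estimators that reach the best known sample complexity remove the same noise by hand.

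**Contributions.**

- *The optimal exponent.* Minibatch EGD with hinge loss and constant step size exposes the hidden subspace after $n^{k/2+\varepsilon}$ samples. Batches may be as small as $n^{1+\varepsilon}$ (Theorem 1, Corollary 1).
- *A separation from other optimizers.* Every other power of the singular values has threshold $n^{(2k-1)/3}$. Below it, SGD fails under every fixed schedule, with or without momentum or Grokfast filtering. Column normalization fails on parity as well.
- *From memorization to generalization.* The network can end the pass with perfect training accuracy and test accuracy $1/2$. One truncated EGD step and a readout fit then end the plateau (Theorem 2).

**Scope.** The activation must be adapted to $k$. ReLU minus a fixed polynomial qualifies, but plain ReLU does not. The width is a large polynomial in $n$, so the features barely move during the pass. The negative results concern the singular vectors of the update in this same regime. We prove nothing about modular arithmetic.

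## 2 Related Work

**Grokking and Orthogonalized Updates.** EGD is spectral descent (Carlson et al., 2015), or Muon without momentum (Jordan et al., 2024). Tveit et al. (2025) and Wang (2026) find empirically that orthogonalization accelerates grokking. Existing theory for these methods mainly explains gains through conditioning or anisotropy (Ma et al., 2026; Braun et al., 2026; Tao et al., 2026). Our inputs are isotropic, and every gradient in our analysis has condition number $1+o(1)$.

**Sample Complexity of Feature Learning.** Barak et al. (2022) showed that SGD makes hidden progress on parities during the plateau. The standard guarantees for online SGD on a target of order $k$ use about $n^{k-1}$ samples (Ben Arous et al., 2021; Abbe et al., 2023), as do those for reweighted kernel machines (Zhu et al., 2025).

For single-index targets, $n^{k/2}$ is reached by smoothing the loss (Damian et al., 2023) or perturbing the weights (Chen et al., 2025). Both works also adapt the activation to $k$. Chen et al. (2020) obtain $n^{\lceil k/2\rceil}$ for low-rank polynomials with a three-layer model built on explicitly whitened features. We know of no earlier result in which an unmodified optimizer on a two-layer network exposes a multi-index subspace at this rate.

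**Spiked Matrices and Diagonal Deletion.** Outlying eigenvalues (Baik et al., 2005) are a familiar signature of feature learning (Ba et al., 2022). The closest work to ours is Damian, Lee and Bruna (2025). They observe that tensor unfolding (Montanari and Richard, 2014) needs $n^{(2k-1)/3}$ samples because of terms pairing a sample with itself. Deleting these terms gives their U-statistic, which succeeds at $n^{k/2}$, and they prove a matching low-degree lower bound.

Both exponents, and the idea of deletion, come from that work. Our contribution is that EGD performs the deletion by itself, that its nonlinear normalization preserves the very small signal, and that the competing optimizers do not perform it.

## 3 Warm-up: What Two Steps Leave in the Weights

**Data Distribution.** Fix an even $k\ge4$. Labels lie in $\{\pm1\}$ and depend on a hidden matrix $U\in\mathbb R^{n\times r}$ with orthonormal columns. We treat two models.

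- **(P) Sparse parity.** The input $x$ is uniform on $\{\pm1\}^n$, and $y=\xi\prod_{a\in P}x_a$ with $|P|=k$. The noise $\xi$ is an independent sign with fixed mean $\nu>0$. Here $r=k$, and $U$ has columns $e_a$, $a\in P$.
- **(G) Gaussian multi-index model.** Let $g\sim\mathcal N(0,I_n)$. The label depends on $g$ only through $z=U^\top g$, and the law of $(z,y)$ does not depend on $n$. We assume $\mathbb E[yz^{\otimes j}]=0$ for $0\le j<k$. We also assume that $\mathsf C=\mathbb E[yz^{\otimes k}]$ has nonzero contraction $\mathsf C[v]$ with every $v\neq0$. The network sees $x=\sqrt n\,g/|g|$.

An example of (G) is $y=\operatorname{sign}(z_1\cdots z_k)$. A problem of odd order becomes one of the next even order if we append an independent coordinate and multiply the label by its sign.

**Model.** The network is
$$f_W(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(w_j^\top x).$$
The $a_j$ are fixed, independent uniform signs. The rows $\omega_j$ of $W_0$ are independent $\mathcal N(0,I_n/n)$ vectors.

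The activation is continuous and piecewise polynomial with finitely many pieces. With $\rho=x^\top x'/n$, Hermite expansion gives
$$\mathbb E_\omega[\sigma'(\omega^\top x)\sigma'(\omega^\top x')]=q(\rho)=\sum_l q_l\rho^l,\qquad q_l\ge0.$$
We normalize $q(1)=1$ and assume
$$q_0=\dots=q_{k-2}=0,\qquad q_{k-1}>0.\tag{1}$$
Up to scale, this holds for the Hermite polynomial $\mathrm{He}_k$. It also holds for ReLU minus its Hermite terms of degree below $k$. For $k=4$, the latter is $\max(u,0)-u/2-(u^2+1)/\sqrt{8\pi}$.

**Training.** We split $N$ independent samples into $T\ge2$ batches of size $B$. Let $L_t$ be the average hinge loss on batch $t$, and put $G_t=-\sqrt{Bm}\,\nabla L_t(W_{t-1})\in\mathbb R^{m\times n}$. The map
$$\Phi_\gamma(G)=G(G^\top G)^{(\gamma-1)/2}$$
raises singular values to the power $\gamma$. We consider all rules
$$W_t=W_0+\sum_{t'\le t}c_{t,t'}\,\Phi_\gamma(G_{t'})\tag{2}$$
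with fixed $\gamma\in\mathbb R$ and deterministic coefficients $|c_{t,t'}|\le n^k$. **EGD** is the case $\gamma=0$, $c_{t,t'}=\eta$, for a constant $\eta>0$. SGD has $\gamma=1$.

We assume that the $c_{T,t}$ are not all zero, and rescale them to numbers $c_t$ with $\sum_tc_t^2=T$. Then $\Delta=\sum_tc_t\Phi_\gamma(G_t)$ is a multiple of $W_T-W_0$.

### 3.1 Vanilla Gradient Descent

For a wide network, SGD with constant step gives
$$B\,\Delta^\top\Delta\approx\sum_{i,j\le N}y_iy_j\,q(x_i^\top x_j/n)\,x_ix_j^\top .$$
Apart from a multiple of the identity, this matrix has three parts.

| Part | Order of the operator norm |
|---|---|
| Mean of the terms $i\ne j$, aligned with $U$ | $N^2n^{1-k}$ |
| Fluctuation of the terms $i\ne j$, for $N\lesssim n^{k/2}$ | $Nn^{1-k/2}$ |
| Fluctuation of the terms $i=j$ | $\sqrt{nN}$ |

The first part overtakes the second at $N=n^{k/2}$. It overtakes the third only at $N=n^{(2k-1)/3}$.

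> **Insight #1.** Between these sample sizes, the signal in the SGD update is hidden by the sample covariance of the inputs, which carries no information about the labels.

### 3.2 Equalized Gradients

For two EGD updates $O_1,O_2$,
$$(O_1+O_2)^\top(O_1+O_2)=2I+O_1^\top O_2+O_2^\top O_1 .$$
No term pairs a sample with itself. However, normalization changes each gradient by a relative amount $\sqrt{n/B}$. This can be far larger than the relative size $\sqrt{Bn^{1-k}}$ of its signal. The main task is to show that these changes do not accumulate into a bias.

> **Insight #2.** Exact equalization turns the dominant noise into a multiple of the identity.

## 4 Main Results

Throughout, $n\to\infty$ with
$$B\asymp n^b,\qquad N\asymp n^s,\qquad 1<b\le\frac{2k-1}3,\qquad b\le s<k-1,\qquad m\ge n^{C_0},$$
where $C_0$ depends only on $k$ and $\sigma$. Put
$$\mu=n^{1-k},\qquad \lambda=n^{-k/2},\qquad \vartheta=\sqrt{n/B}+\sqrt{B\mu}.$$
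Thus $\vartheta$ is polynomially small and $n\lambda^2=\mu$. Let $X_t\in\mathbb R^{B\times n}$ hold the inputs of batch $t$.

**Theorem 1 (Spectrum of the update).** *There is a deterministic matrix $S=\mu\,(UAU^\top+o(1))$, with $cI_r\preceq A\preceq CI_r$ for constants $c,C>0$, such that the following holds. For every rule (2) and every $\varepsilon>0$, with probability tending to one,*
$$B\,\Delta^\top\Delta=\beta I+\gamma Z+B^2\Big(\sum_{t\ne t'}c_tc_{t'}\Big)S+\mathcal E,\qquad Z=\sum_tc_t^2\,(X_t^\top X_t-BI).$$
*Here $\beta$ is a scalar, equal to $N$ if $\gamma=0$, and*
$$\|\mathcal E\|\le n^\varepsilon\Big[Nn\lambda+\sqrt{Nn\lambda\cdot N^2\mu}+\vartheta N^2\mu+\mathbf 1_{\gamma\ne0}\Big(NB\mu+n\big(\textstyle\sum_tc_t^4\big)^{1/2}\Big)\Big].$$

Let the columns of $\hat U$ be the $r$ leading right singular vectors of $W_T-W_0$.

**Corollary 1 (Phase diagram).** *The following limits hold in probability.*

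*(A) **Exact equalization.** For EGD, $\|\hat U\hat U^\top-UU^\top\|\to0$ whenever $s>k/2$.*

*(B) **Any other power.** Let $\gamma\ne0$. If $s<(2k-1)/3$, then $\|\hat U^\top U\|\to0$ for every choice of coefficients in (2). If $s>(2k-1)/3$ and the step size is constant, then $\|\hat U\hat U^\top-UU^\top\|\to0$.*

For $k=4$ the two thresholds are $n^2$ and $n^{7/3}$. In general their ratio is $n^{(k-2)/6}$.

**Remark 1 (Optimality).** Because the labels are binary, model (G) has generative leap exponent $k$ in the sense of Damian, Lee and Bruna (2025). They prove that with $O(n^{k/2-\varepsilon})$ samples, no polynomial of degree $O(\log^2n)$ weakly separates this model, with random $U$, from independent labels. The exponent in (A) is therefore the conjectured limit for all efficient noise-tolerant algorithms. We make no such claim for (P), where one can enumerate the supports.

The leading singular values exceed the rest by only a small relative amount, so the network does not yet use what it has found. The rank-truncated transformation
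$$\mathrm{EGD}_r(G)=\sum_{i\le r}u_iv_i^\top,$$
built from the $r$ leading singular pairs, extracts it. Saheb Pasand and Dohmatob introduced truncation to save computation. We apply it once, to the accumulated update.

**Theorem 2 (Grokking).** *Run EGD with $s>k/2$.*

*(i) **Plateau.** Suppose $b<2$ and $s<(3k-6)/4+b/2$. With probability tending to one, $f_{W_T}$ classifies every training sample correctly. Its test accuracy tends to $1/2$ in probability.*

*(ii) **Generalization.** Suppose $\sigma$ is not a polynomial. Set $W^+=\sqrt m\,\mathrm{EGD}_r(W_T-W_0)$ and draw independent standard Gaussian biases $\beta_j$. Fit*
$$f(x)=\sum_{j\le J}\alpha_j\,\sigma(x^\top w_j^++\beta_j),\qquad |\alpha|\le J,$$
*by least squares on $n$ fresh samples. For every $\varepsilon>0$ there is a constant $J$ such that, for large $n$ and with probability at least $1-\varepsilon$, the test error of $\operatorname{sign}f$ is within $\varepsilon$ of the Bayes error.*

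The range of $s$ in (i) is nonempty for every $b\in(1,2)$.

### 4.1 Connection to Natural Gradient Descent

The natural-gradient update discussed by Saheb Pasand and Dohmatob is $\gamma=-1$. It reverses the sign of the noise $Z$ without reducing it, so it has the same threshold as SGD. Partial equalization with any fixed $\gamma>0$ does no better. Shumaylov et al. (2026) report that inverted spectra can train as well as flat ones. Corollary 1 gives a setting in which the flat spectrum is special.

### 4.2 Comparison with Grokfast and Column Normalization

Momentum and Grokfast (Lee et al., 2024), applied to SGD, form fixed linear combinations of past gradients. They are instances of (2) with $\gamma=1$.

Column normalization uses $G\operatorname{diag}(G^\top G)^{-1/2}$ in place of $\Phi_\gamma(G)$. In model (P), it satisfies Theorem 1 and Corollary 1(B) with $\gamma=1$, because $Z$ has zero diagonal. This is qualitatively consistent with its reported failure on 4-parity in the experiments of Saheb Pasand and Dohmatob.

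### 4.3 Relation to Muon

Our results apply to Muon with exact orthogonalization and no momentum. With momentum, different updates share samples, and our argument for deleting the diagonal no longer applies.

## 5 Concluding Remarks

Equalizing singular values changes the statistic that training accumulates. SGD accumulates a Gram matrix dominated by self-interactions. EGD accumulates, up to controlled errors, a U-statistic across minibatches. This lowers the threshold for exposing hidden features from $n^{(2k-1)/3}$ to $n^{k/2}$.

**Future Work.** The main open problem is to remove assumption (1). It would also be useful to reduce the width, and to find a single update rule that both accumulates the signal and amplifies it.

## Appendix A: Proofs

### A.1 Notation and Tools

Matrix norms are operator norms unless marked otherwise. "With high probability" means with probability tending to one.

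We write $X\prec a$ if $(\mathbb E|X|^p)^{1/p}\le C_{p,\varepsilon}n^\varepsilon a$ for all $p\ge2$ and $\varepsilon>0$. The constants are uniform over any indices and deterministic matrices involved. This relation respects sums, products, expectations and maxima of polynomially many terms. It implies $|X|\le n^\varepsilon a$ with high probability.

We use two published inequalities.

- **Hypercontractivity** (Bonami, 1970; Beckner, 1992). If $x$ is uniform on the cube or sphere and $\phi$ is a vector-valued polynomial of bounded degree, then $|\phi(x)|\prec(\mathbb E|\phi|^2)^{1/2}$. The constants do not depend on dimension.
- **Matrix Rosenthal** (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). Let $Y_i$ be independent matrices whose number and dimensions are polynomial in $n$. If $\|Y_i\|\prec L$, then
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\prec\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|^{1/2}+\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|^{1/2}+L.\tag{3}$$
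In particular, for deterministic $d_i$,
$$\Big\|\sum_id_i(Y_i-\mathbb EY_i)\Big\|\prec L\Big(\sum_id_i^2\Big)^{1/2}.\tag{4}$$

Let $\mathcal G$ be the group of signed permutations in (P) and the orthogonal group in (G). It preserves the input law and acts transitively on inputs. The stabilizer of an input $x$ fixes only multiples of $x$. Only scalar matrices commute with $\mathcal G$.

**The idealized gradients.** Put $D=40k$ and define
$$\psi(x)=\big(\sqrt{q_l}\,(x/\sqrt n)^{\otimes l}\big)_{k-1\le l\le D},\qquad \psi(x)^\top\psi(x')=q_D(\rho):=\sum_{l\le D}q_l\rho^l .$$
Set
$$\Lambda=\mathbb E[\psi\psi^\top],\qquad \Gamma=\mathbb E[y\,x\,\psi(x)^\top],\qquad S=\Gamma\Gamma^\top .$$
With sums over batch $t$, define
$$H_t=\sum_iy_ix_i\psi(x_i)^\top,\qquad M_t=X_t^\top X_t+\sum_{i\ne j}y_iy_j\,q_D(x_i^\top x_j/n)\,x_ix_j^\top .$$
Note that $H_tH_t^\top\preceq M_t$, since $q_D(1)\le1$.

Fix a smooth, compactly supported $h$ equal to $u^{(\gamma-1)/2}$ on $[1/2,2]$. Put
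$$\varphi(u)=uh(u)^2,\qquad V_t=h(M_t/B)\,H_t,\qquad E_t=X_t^\top X_t/B-I.$$
Both $h$ and $\varphi$ are Lipschitz on symmetric matrices. This follows from Fourier inversion and $\|e^{iuA}-e^{iuA'}\|\le|u|\,\|A-A'\|$.

Call a random matrix $V$, of the same shape as $H_t$, **$K$-regular** if

- (R1) $\|(V-\mathbb EV)A\|\prec\sqrt{Kn}\,\|\Lambda^{1/2}A\|$ for every deterministic $A$ with $n$ columns;
- (R2) $\|(V-\mathbb EV)\Lambda^{1/2}\|\prec\sqrt{K\mu}$;
- (R3) $\|\mathbb EV\|\prec K\sqrt\mu$.

The lemmas used below are proved in Section A.3.

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** Lemma 3 gives the stated form of $S$.

*Reduction to the idealized gradients.* By Lemma 5, with high probability every $M_t/B$ has spectrum in $[3/4,5/4]$. We work on this event and on the event of Lemma 1.

Suppose $W_0,\dots,W_{t-1}$ lie within Frobenius distance $n^{3k}$ of $W_0$. By Lemma 1, every hinge is active, so
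$$\hat H_t:=\sqrt B\,G_t^\top=\sum_{i\in\text{batch }t}y_ix_i\,\psi_{W_{t-1}}(x_i)^\top,\qquad \|\hat H_t\hat H_t^\top-M_t\|\le B^2n^{1-10k}.$$
Hence $G_t^\top G_t$ has spectrum in $[1/2,2]$ and $\|\Phi_\gamma(G_t)\|_F\le C\sqrt n$. Thus $W_t$ also lies in the ball, and by induction all iterates do.

For $t\ne t'$, the product $\hat H_t\hat H_{t'}^\top$ is likewise within $B^2n^{1-10k}$ of $H_tH_{t'}^\top$. Since $\sqrt B\,\Phi_\gamma(G_t)^\top=h(\hat H_t\hat H_t^\top/B)\hat H_t$ and $\sum_t|c_t|\le T$,
$$B\Delta^\top\Delta=B\sum_tc_t^2\,\varphi(M_t/B)+\sum_{t\ne t'}c_tc_{t'}V_tV_{t'}^\top+O(n^{-k}).\tag{5}$$

*Different batches.* The $V_t$ are independent and $B$-regular by Lemma 5. By (4), every partial sum of the $c_tV_t$ is $N$-regular. Lemma 4(b) shows that the second sum in (5) differs from its mean by
$$\prec Nn\lambda+\sqrt{Nn\lambda\cdot N^2\mu}.$$
By Lemma 5, its mean differs from $B^2\sum_{t\ne t'}c_tc_{t'}S$ by $\prec\vartheta N^2\mu$.

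*Equal batches.* If $\gamma=0$, the first sum in (5) equals $NI$. Otherwise, write $\varphi(I+E_t)=I+\gamma E_t+R_t$. Lemma 5 gives
$$\|\varphi(M_t/B)-\varphi(I+E_t)\|\prec n\lambda+B\mu,\qquad \|R_t\|\le C\|E_t\|^2\prec n/B .$$
The $R_t$ are independent and depend only on the inputs, so their means are scalar by symmetry. By (4),
$$\Big\|B\sum_tc_t^2(R_t-\mathbb ER_t)\Big\|\prec n\Big(\sum_tc_t^4\Big)^{1/2}.$$
Finally, $B\sum_tc_t^2E_t=Z$. This proves the theorem.

*Column normalization in (P).* Take $h(u)=u^{-1/2}$ on $[1/2,2]$, and replace $h(M_t/B)$ by $D_t=h(\operatorname{diag}(M_t)/B)$. Since $E_t$ has zero diagonal, $\|D_t-I\|\prec n\lambda+B\mu$. The proof of Lemma 5 then applies with $\kappa=1$, so different batches contribute as before. An equal-batch term is $D_tM_tD_t$, which differs from $X_t^\top X_t$ by $\prec B(n\lambda+B\mu)$. This gives the formula with $\gamma=1$. ∎

**Proof of Corollary 1.** For constant step size, the signal term is $(1-1/T)N^2S$. Up to $o(N^2\mu)$, it has range $\operatorname{span}U$ and nonzero eigenvalues of order $N^2\mu$.

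We have $Nn\lambda/(N^2\mu)=n^{k/2}/N$. So if $\gamma=0$ and $s>k/2$, then $\|\mathcal E\|=o(N^2\mu)$. The Davis–Kahan theorem gives (A).

If $s>(2k-1)/3$, then $\|Z\|\prec\sqrt{nN}$ by (3), and $n\sqrt T\le\sqrt{nN}$. Both are polynomially smaller than $N^2\mu$. So is $NB\mu$, because $b<s$. This gives recovery in (B).

Now let $\gamma\ne0$ and $s<(2k-1)/3$. Put $\tau=(nB\sum_tc_t^4)^{1/2}\ge\sqrt{nN}$. Each of $N^2\mu$, $Nn\lambda$ and $n(\sum_tc_t^4)^{1/2}$ is polynomially smaller than $\tau$. Therefore $\hat U$ consists of leading eigenvectors of
$$Z'+E',\qquad Z'=\operatorname{sign}(\gamma)Z/\tau,\qquad \|E'\|\to0\text{ in probability}.$$

Fix $\delta>0$, and let $\Pi$ be the spectral projector of $Z'$ on $[2-\delta,\infty)$. By Lemma 6, the $r$ largest eigenvalues of $Z'+E'$ exceed $2-\delta/2$ with high probability. Each corresponding unit eigenvector $v$ then satisfies $|(I-\Pi)v|\le2\|E'\|/\delta\to0$.

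The projector $\Pi$ depends only on the inputs, so $\mathbb E\Pi$ is scalar. Thus $\mathbb E\|\Pi U\|_F^2=(r/n)\,\mathbb E\operatorname{tr}\Pi$, which converges to $r$ times the semicircle mass of $[2-\delta,2]$. Letting $\delta\to0$ finishes the proof. ∎

**Proof of Theorem 2.** Put $Y=\sqrt B\,\Delta^\top=\sum_th(\hat H_t\hat H_t^\top/B)\hat H_t$.

*(i)* Integrating along the segment from $W_0$ to $W_T$ gives
$$\sqrt m\,f_{W_T}(x)=\sqrt m\,f_{W_0}(x)+\frac{\eta}{\sqrt B}\,x^\top Y\bar\psi(x),\tag{6}$$
where $\bar\psi(x)$ is the average of $\psi_W(x)$ over the segment. Khintchine's inequality gives $\sqrt m\,f_{W_0}(x)\prec1$.

Let $V$ be $N$-regular and independent of $x$. Hypercontractivity, (R2), (R3) and Lemma 2 give
$$\sqrt n\,|V\psi(x)|\prec n\big(\sqrt{N\mu}+N\sqrt{\mu\lambda}\big)\le Cn^{\,1+s-(3k-2)/4}.\tag{7}$$
Here we used $\|V\Lambda^{1/2}\|_F\le\sqrt n\,\|V\Lambda^{1/2}\|$. By hypothesis, the bound in (7) is polynomially smaller than $\sqrt B$.

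For a training input $x_i$ in batch $t$, Lemma 1 gives, up to a negligible error,
$$Y\bar\psi(x_i)=h(M_t/B)\big(y_ix_i+H_t^{(-i)}\psi(x_i)\big)+\sum_{t'\ne t}V_{t'}\psi(x_i),$$
where $H_t^{(-i)}$ omits sample $i$. By (7), the last term of (6) equals $y_i\,\eta n(1+o(1))/\sqrt B$, uniformly in $i$. Since $b<2$, it determines the sign of $f_{W_T}(x_i)$.

For a test input, (7) shows that the last term of (6) tends to zero. Take two independent test samples. Their inputs satisfy $\rho\to0$. Conditionally on these samples, the central limit theorem shows that $\sqrt m\,(f_{W_0}(x),f_{W_0}(x'))$ approaches a fixed nondegenerate Gaussian law. As $\mathbb Ey=0$,
$$\mathbb E\big[yy'\operatorname{sign}f_{W_T}(x)\operatorname{sign}f_{W_T}(x')\big]\to0.$$
This expectation is the second moment of twice the test accuracy minus one.

*(ii) The new weights.* Theorem 1 gives $YY^\top=N(I+o(1))$. Put $Y_0=\sum_iy_ix_i\psi_{W_0}(x_i)^\top$, and expand $(Y-Y_0)(Y-Y_0)^\top$ as in (5).

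The equal-batch terms are $(h(M_t/B)-I)M_t(h(M_t/B)-I)$, with total norm $\prec nT$. The matrices $V_t-H_t$ are $B$-regular, so by (4) and Lemma 4(b) the other terms have total norm $\prec Nn\lambda+N^2\mu$. Hence $\|Y-Y_0\|=o(\sqrt N)$ in probability.

Together with Corollary 1(A), this shows that $\mathrm{EGD}_r(\Delta)^\top-UU^\top Y_0/\sqrt N$ tends to zero in norm. Its rank is at most $2r$, so it also tends to zero in Frobenius norm. That is,
$$\frac1m\sum_j|w_j^+-Uz_j|^2\to0,\qquad z_j=\frac{a_j}{\sqrt N}\sum_{i\le N}y_i\,\sigma'(\omega_j^\top x_i)\,U^\top x_i .$$
The neurons are exchangeable, so $|w_j^+-Uz_j|\to0$ in probability for each fixed $j$.

*Their limit law.* Fix $J$ and condition on $(a_j,\omega_j)_{j\le J}$. The summands defining $(z_1,\dots,z_J)$ are then i.i.d., with bounded fourth moments when all $|\omega_j|\le2$. Their means are negligible, because
$$N\,\mathbb E_\omega\big|\mathbb E[y\,\sigma'(\omega^\top x)U^\top x]\big|^2=N\operatorname{tr}(U^\top SU)+o(1)\to0.$$

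Write $u=U^\top x$ in (P) and $u=z$ in (G). In both cases $U^\top x-u\to0$ in every $L^p$. The variables $\omega_j^\top x$ converge jointly to independent standard Gaussians, independent of $u$. On the sphere this holds because $\omega_1,\dots,\omega_J$ and the columns of $U$ are asymptotically orthonormal. On the cube it follows from Lindeberg's theorem.

Under a standard Gaussian, $\sigma'$ has mean zero and variance one. So the covariance of the summands tends to $I_{Jr}$, and $z_1,\dots,z_J$ converge in law to independent $\mathcal N(0,I_r)$ vectors.

*Density of the features.* Almost surely, an infinite Gaussian sequence $(z_j,\beta_j)$ gives features $\sigma(z_j^\top u+\beta_j)$ with dense span in $L^2(u)$. We use the argument of Leshno et al. (1993).

By continuity, a function $F$ orthogonal to these features is orthogonal to $\sigma(v^\top u+\beta)$ for all $(v,\beta)$. Mollify in $\beta$ and differentiate $l$ times in $v$ at zero. This gives $\tilde\sigma^{(l)}(\beta)\,\mathbb E[F(u)u^{\otimes l}]=0$ for every mollification $\tilde\sigma$. Since $\sigma$ is not a polynomial, the first factor can be made nonzero. So $F$ is orthogonal to all polynomials, and $F=0$.

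*The readout.* Let $f^*(u)=\mathbb E[y\mid u]$. Choose $J$ so that, with probability at least $1-\varepsilon/2$, some $\alpha$ with $|\alpha|\le J$ approximates $f^*$ within $\varepsilon/2$ in $L^2$ using the limiting features.

For fixed $J$, the Gram matrix of the actual features and their correlations with $y$ converge in law to the limiting ones. Their empirical versions on $n$ fresh samples have vanishing error. Hence $\|f-f^*\|_{L^2}\le\varepsilon$ with probability at least $1-\varepsilon$ for large $n$. The excess classification error is at most this distance. ∎

### A.3 Supporting Lemmas

Put $\psi_W(x)=m^{-1/2}\big(a_j\sigma'(w_j^\top x)\big)_{j\le m}$.

**Lemma 1 (Wide networks).** *Let $\mathcal X$ consist of the training inputs and two fresh inputs. If $C_0$ is large enough, the following holds with high probability. For all $W,W'$ within Frobenius distance $n^{3k}$ of $W_0$ and all $x,x'\in\mathcal X$,*
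$$|f_W(x)|<1,\qquad |\psi_W(x)^\top\psi_{W'}(x')-Q(x,x')|\le n^{-10k}.$$
*Here $Q=1$ when $x,x'$ are the same sample, and $Q=q_D(\rho)$ otherwise.*

*Proof.* With high probability, all distinct pairs have $|\rho|\le n^{-1/3}$, and so $|q(\rho)-q_D(\rho)|\le n^{-13k}$.

Condition on $\mathcal X$. For each $x$, the $\omega_j^\top x$ are independent standard Gaussians. Chebyshev's inequality and a union bound give, with failure probability $O(N^2m^{-1/2})$,
$$|f_{W_0}(x)|\le m^{-1/4},\qquad |\psi_{W_0}(x)^\top\psi_{W_0}(x')-q(\rho)|\le m^{-1/4}.$$
In the same way, any fixed empirical moment of $(\omega_j^\top x)_j$ is bounded.

Let $\Omega(v)=\sup_{|u|\le m^{-1/4}}|\sigma'(v+u)-\sigma'(v)|^2$. As $\sigma'$ is piecewise polynomial, $\Omega$ has Gaussian mean $O(m^{-1/4})$. By Markov's inequality, $m^{-1}\sum_j\Omega(\omega_j^\top x)\le m^{-1/8}$ for all $x\in\mathcal X$, with failure probability $O(Nm^{-1/8})$.

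For any admissible $W$, at most $n^{6k+1}\sqrt m$ neurons have $|(w_j-\omega_j)^\top x|>m^{-1/4}$. No preactivation moves by more than $n^{3k+1}$. By Cauchy–Schwarz and the moment bounds, these neurons contribute at most $n^Cm^{-1/4}$ to $|\psi_W(x)-\psi_{W_0}(x)|^2$. Hence
$$|\psi_W(x)-\psi_{W_0}(x)|\le n^Cm^{-1/16}.$$
Integrating along a segment also gives $|f_W(x)-f_{W_0}(x)|\le2n^{3k+1}m^{-1/2}$. Taking $C_0$ large finishes the proof. ∎

**Lemma 2 (Feature covariance).** $\|\Lambda\|_F\le C\sqrt\mu$ *and* $\|\Lambda\|\le C\lambda$.

*Proof.* By (1), $\|\Lambda\|_F^2=\mathbb Eq_D(\rho)^2\le\mathbb E\rho^{2k-2}\le C\mu$.

The nonzero eigenvalues of $\Lambda$ are those of the integral operator with kernel $q_D(\rho)$. This operator is scalar on each degree of spherical harmonics, or on each level of Fourier characters. Degrees $1$ to $D$ have dimension at least $n$, so their eigenvalues are at most $\|\Lambda\|_F/\sqrt n\le C\lambda$.

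The eigenvalue on constants is $\mathbb Eq_D(\rho)$. Odd moments of $\rho$ vanish and $k$ is even, so it is at most $\mathbb E\rho^k\le C\lambda$. ∎

**Lemma 3 (Signal).** $S=\mu(UAU^\top+o(1))$ *with* $cI_r\preceq A\preceq CI_r$. *In particular,* $\|\Gamma\|\le C\sqrt\mu$.

*Proof.* In (P), let $\hat q_j\ge0$ be the eigenvalue of $q_D$ on level $j$. Then $\binom nj\hat q_j\le1$ and $\hat q_{k-1}\ge q_{k-1}(k-1)!\,\mu$. The matrix $S=\mathbb E[yy'q_D(\rho)\,xx'^\top]$ is diagonal. Its entries are $\nu^2\hat q_{k-1}\asymp\mu$ on $P$ and $\nu^2\hat q_{k+1}=o(\mu)$ elsewhere.

In (G), put $e=g/|g|$. For a unit vector $\theta$,
$$\theta^\top S\theta=n\sum_{l=k-1}^Dq_l\,\big|\mathbb E[y\,(\theta^\top e)\,e^{\otimes l}]\big|^2.$$
Write $g=Uz+R\zeta$, where $\zeta$ is a uniform unit vector orthogonal to $U$. Then $R$, $\zeta$ and $(z,y)$ are independent. With $v=z/R$, we have $e=(Uv+\zeta)/\sqrt{1+|v|^2}$.

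The function $F_l(v)=\mathbb E_\zeta[(\theta^\top e)e^{\otimes l}]$ has derivatives of every fixed order bounded uniformly in $v$, $\theta$ and $n$. Taylor expansion and the moment assumptions give
$$\mathbb E[yF_l(z/R)]=\frac{\mathbb ER^{-k}}{k!}\,\nabla^kF_l(0)[\mathsf C]+O(n^{-(k+1)/2}).$$

For $i\ge1$ and an independent copy $\zeta'$, we have $|\mathbb E\zeta^{\otimes i}|^2=\mathbb E(\zeta^\top\zeta')^i=O(1/n)$. So the terms of $F_l$ containing $\zeta$ contribute $o(1)$ to $\nabla^kF_l(0)$. The remaining term is
$$(\theta^\top Uv)\,(Uv)^{\otimes l}\,(1+|v|^2)^{-(l+1)/2}.$$
Its $k$th derivative at zero vanishes unless $l=k-1$. Since $\mathbb ER^{-k}\sim n^{-k/2}$,
$$\theta^\top S\theta=\mu\big(q_{k-1}\,|\mathsf C[U^\top\theta]|^2+o(1)\big)$$
uniformly in $\theta$. The form $v\mapsto|\mathsf C[v]|^2$ is positive definite by assumption. ∎

**Lemma 4 (Regular sums).**

*(a) A sum of at most $B$ independent terms $y_ix_i\psi(x_i)^\top$ is $B$-regular.*

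*(b) Let $Y_1,Y_2,\dots$ be finitely many independent matrices, and suppose that every partial sum $\sum_{i\in I}Y_i$ is $K$-regular. Then*
$$\Big\|\sum_{i\ne j}\big(Y_iY_j^\top-\mathbb EY_i\,\mathbb EY_j^\top\big)\Big\|\prec Kn\lambda+\sqrt{Kn\lambda\cdot K^2\mu}.$$

*Proof.* (a) Call the sum $H$. For any deterministic $A$, put $\phi(x)=A^\top\psi(x)$ and $a=\|\Lambda^{1/2}A\|_F$.

Hypercontractivity gives $|\phi|\prec a$ and, with Cauchy–Schwarz, $\|\mathbb E[|\phi|^2xx^\top]\|\prec a^2$. Also $\|\mathbb E[|x|^2\phi\phi^\top]\|=n\|\Lambda^{1/2}A\|^2$. Since $B\ge n$, inequality (3) gives
$$\|(H-\mathbb EH)A\|\prec\sqrt B\,\big(a+\sqrt n\,\|\Lambda^{1/2}A\|\big).$$
If $A$ has $n$ columns, then $a\le\sqrt n\,\|\Lambda^{1/2}A\|$, which proves (R1). Taking $A=\Lambda^{1/2}$ and using Lemma 2 proves (R2). Lemma 3 proves (R3).

(b) Let $V,V'$ be independent and $K$-regular. Then
$$VV'^\top-\mathbb EV\,\mathbb EV'^\top=(V-\mathbb EV)V'^\top+\mathbb EV\,(V'-\mathbb EV')^\top.$$
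Apply (R1) to the first term conditionally on $V'$, and to the transpose of the second term. Using (R2), (R3) and Lemma 2, the norm is
$$\prec\sqrt{Kn}\,\big(\sqrt{K\mu}+K\sqrt{\mu\lambda}\big)=Kn\lambda+\sqrt{Kn\lambda\cdot K^2\mu}.$$
Finally, a sum over $i\ne j$ equals four times the average, over all subsets $I$, of the sum over $i\in I$ and $j\notin I$. The triangle inequality in $L^p$ completes the proof. ∎

**Lemma 5 (Normalization preserves the signal).** *Put $\delta=n\lambda+B\mu$. Then*
$$\|E_t\|\prec\sqrt{n/B},\qquad \|M_t/B-I-E_t\|\prec\delta\le C\sqrt{n/B}.$$
*Moreover, $V_t$ is $B$-regular and $\|\mathbb EV_t-B\Gamma\|\prec\vartheta B\sqrt\mu$.*

*Proof.* The first bound is (3) applied to $x_ix_i^\top$. The second follows from Lemma 4, applied to the samples of the batch, and from $\|S\|\le C\mu$. The inequality $\delta\le C\sqrt{n/B}$ holds because $b\le(2k-1)/3$. Consequently,
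$$\|h(M_t/B)-I\|\prec\sqrt{n/B},\qquad \|H_t\|\le\|M_t\|^{1/2}\prec\sqrt B.$$

*Fluctuations.* Cauchy–Schwarz gives $\|\Gamma A\|\le\|\Lambda^{1/2}A\|$. So, for $A$ with $n$ columns,
$$\|(V_t-H_t)A\|\prec\sqrt{n/B}\,\big(\sqrt{Bn}+B\big)\,\|\Lambda^{1/2}A\|\le2\sqrt{Bn}\,\|\Lambda^{1/2}A\|.$$
Similarly, since $n\lambda\le1$,
$$\|(V_t-H_t)\Lambda^{1/2}\|\prec\sqrt{n/B}\,\big(\sqrt{B\mu}+B\sqrt{\mu\lambda}\big)\le2\sqrt{B\mu}.$$
The same bounds hold for the expectations. Together with Lemma 4(a), they give (R1) and (R2).

*The mean.* Replacing $h(M_t/B)$ by $h(I+E_t)$ changes $V_t$ in norm by
$$\prec\delta\sqrt B=\vartheta B\sqrt\mu .$$
The matrix $h(I+E_t)$ depends only on the inputs and is equivariant under $\mathcal G$. Hence, for $i$ in the batch, the conditional mean of $h(I+E_t)x_i$ is fixed by the stabilizer of $x_i$. It follows that
$$\mathbb E[h(I+E_t)\,x_i\mid x_i,y_i]=\kappa\,x_i .$$
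By transitivity, $\kappa$ does not depend on $x_i$. Also $|\kappa-1|\le\mathbb E\|h(I+E_t)-I\|\prec\sqrt{n/B}$.

Therefore $\mathbb E[h(I+E_t)H_t]=\kappa B\Gamma$. This proves the bound on the mean, and with it (R3). ∎

The last lemma is a weighted form of the semicircle law of Bai and Yin (1988).

**Lemma 6 (The noise that EGD removes).** *Let $\tau=(nB\sum_tc_t^4)^{1/2}$. The empirical spectral distribution of $Z/\tau$ converges in probability to the semicircle law on $[-2,2]$.*

*Proof.* Write $Z/\tau=n^{-1/2}\sum_id_i(x_ix_i^\top-I)$, where $\sum_id_i^2=1$ and $0\le d_i\le B^{-1/2}$. The diagonal entries are $\prec n^{-1/2}$, so we may delete them.

View an off-diagonal entry as an edge on $\{1,\dots,n\}$. By sign symmetry, the joint cumulant of $l$ entries vanishes unless every vertex has even degree in these $l$ edges. In particular, $l\ge2$. By independence of the samples, the cumulant is at most $Cn^{-l/2}B^{1-l/2}$ in absolute value.

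Expand $\mathbb E\operatorname{tr}(Z/\tau)^j/n$ over closed walks, and over partitions of their steps into cumulant blocks of sizes $l_1,l_2,\dots$. A contributing block contains a cycle, possibly a doubled edge, so its spanning forest has at most $l_i-1$ edges. The walk is connected, so it has at most $1+\sum_i(l_i-1)$ vertices. The partition therefore contributes
$$O\Big(\prod_i(n/B)^{l_i/2-1}\Big).$$
Only pairings survive in the limit. The covariances are asymptotically those of a Gaussian Wigner matrix, so the expected moments converge to the semicircle moments.

The variance of $\operatorname{tr}(Z/\tau)^j/n$ involves only partitions with a block joining two walks. Their union is connected, so the same count, with the additional factor $1/n$, gives $O(1/n)$. The method of moments completes the proof. ∎
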